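# An active-set method with curvilinear extrapolation and logarithmic complexity on semialgebraic families with Hölder gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deterministic method for box-constrained minimization is presented. It combines spectral projected gradient iterations with a recursive extrapolation procedure, and it finds an $\varepsilon$-stationary point of every $C^1$ function on a bounded box. Suppose that the objective ranges over a fixed semialgebraic family and that its gradient is bounded and Hölder continuous, with a fixed exponent and constants $O(\Lambda)$. Then $O(L)$ evaluations suffice, where $L=\log_2(4\Lambda/\varepsilon)$. No deterministic method has a better order in $\varepsilon$ on all such families. The bound is $O(L^2\log L)$ for globally subanalytic families, and it is smaller than every power of $\Lambda/\varepsilon$ for families definable in any o-minimal structure. The implied constants depend on the family, and so on the dimension, but not on the member. Arithmetic is exact. Convexity, nondegeneracy and second derivatives are not assumed.

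**Keywords:** Box-constrained minimization, active-set strategies, extrapolation, worst-case complexity, o-minimal structures.

## 1 Introduction

We study the problem
$$\text{Minimize } f(x)\ \text{ subject to } x\in\Omega,$$
where $\Omega\subset\mathbb R^n$ is a bounded box and $f\in C^1(\Omega)$. We write $g=\nabla f$ and
$$g_P(x)=P(x-g(x))-x,$$
where $P$ is the projection onto the box. A point is *$\varepsilon$-stationary* if $\|g_P(x)\|\le\varepsilon$ in the Euclidean norm. Rescaling the variables changes this measure by a bounded factor, so we take $\Omega=[0,1]^n$.

Birgin and Martínez [5, Theorem 3.5] proved that their method GENCAN reaches an $\varepsilon$-stationary point in finitely many iterations. They gave no bound on the number. For methods of the same type, Birgin, Grapiglia and Marcondes [4] obtained $O(n\varepsilon^{-2})$ evaluations with a Lipschitz gradient, and $O(n|\log\varepsilon|\varepsilon^{-3/2})$ when the Hessian is also Lipschitz. Regularization with $p$ derivatives gives $O(\varepsilon^{-(p+1)/p})$; see [8]. In fixed dimension $n\ge2$, a Lipschitz gradient allows $O(\varepsilon^{-(n-1)/2})$ evaluations [15]. A power of $1/\varepsilon$ is unavoidable on that class, since deterministic methods need $\Omega(\varepsilon^{-1/2})$ evaluations already in the square [21].

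The functions to which GENCAN is applied have more structure. Augmented Lagrangians of analytic problems, and the packing objectives of [5], are usually not $C^2$, but they are *tame* in the sense of Section 2. Descent methods for tame functions are analyzed through the Kurdyka–Łojasiewicz inequality [2, 14, 16]. The resulting bounds are logarithmic if the Łojasiewicz exponent is at most $1/2$ and are powers of $1/\varepsilon$ otherwise. Their constants depend on the individual function. Logarithmic or nearly logarithmic bounds are also known under growth conditions [11] and for randomly perturbed problems [9]. A semialgebraic problem can be solved by elimination [3], but only if its defining polynomials are given.

Here we use only values of $f$ and $g$. Fix a tame family, $K\ge1$ and $\alpha\in(0,1]$. Consider the members that satisfy
$$\|g(x)\|\le K\Lambda,\qquad \|g(x)-g(x')\|\le K\Lambda\|x-x'\|^\alpha\qquad(x,x'\in\Omega).\tag{1}$$
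The method receives $\varepsilon\in(0,1]$ and $\Lambda\ge1$. It does not know the family, $K$ or $\alpha$. Put
$$\delta=\varepsilon/(4\Lambda),\qquad L=\log_2(1/\delta).$$
We prove that the number of evaluations is at most
$$\begin{cases}CL&\text{for semialgebraic families},\\ CL^2\log L&\text{for globally subanalytic families},\\ C_\beta\,\delta^{-\beta},\ \text{for every }\beta>0,&\text{for all definable families}.\end{cases}\tag{2}$$
The constants do not depend on the member, the initial point, $\varepsilon$ or $\Lambda$. For a single semialgebraic or subanalytic $C^1$ function, (1) holds automatically. To our knowledge, bounds like (2) were not available for these classes. The constants are not explicit and grow rapidly with $n$, so the improvement concerns the dependence on $\varepsilon$ and $\Lambda$.

The method releases one variable at a time, as variable-dimension algorithms do [17]. It follows the resulting curves by prediction and correction [1], using series-type extrapolation (compare [19]) or algebraic fitting of Hermite–Padé type. The analysis adapts the quantitative Sard theorem and the derivative estimates of Yomdin's theory [22], as well as the use of definable curves of bounded length in [10]. These tools show that each level of the recursion calls the next one only a bounded number of times. For this reason the exponents in (2) do not depend on $n$.

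Section 2 contains the properties of tame families that we need. The recursive algorithm is analyzed in Section 3. The box-constrained algorithm and the main theorem are in Section 4. Section 5 gives applications and a lower bound, and Section 6 contains final remarks.

## 2 Tame families

"Definable" refers to a fixed o-minimal structure on the real field [12]. The semialgebraic sets form one such structure. The globally subanalytic sets, called *subanalytic* below, form a larger one, which contains the graphs of analytic functions restricted to compact boxes. A family $\{f_\lambda\}$, with $\lambda$ finite-dimensional, is definable if $(\lambda,x)\mapsto f_\lambda(x)$ is.

We use the following standard facts [12].

- First-order formulas preserve definability, and definable families of nonempty sets have definable selections.
- The members of a definable family have a bounded number of connected components.
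- In a definable family of functions of one variable, each domain splits into a bounded number of points and open intervals. On each interval the function is $C^p$, for a prescribed $p$, and is constant or strictly monotone.
- The boundary of a definable subset of $\mathbb R^k$ has dimension less than $k$. So does the set where a definable map on $\mathbb R^k$ is not locally $C^2$. Definable images of such sets in $\mathbb R^k$ have volume zero.
- A positive subanalytic function of $\xi>0$ exceeds some power of $\xi$ for small $\xi$.

**Lemma 2.1.** *Let $S$ range over a definable family of subsets of $\mathbb R^k$. There are $C$ and $q_0$ with the following properties.*

*(a) If $S$ lies in a cube of side $R$ and $0<r\le R$, then the $r$-neighborhood of $S$ has volume at most $\operatorname{vol}S+CrR^{k-1}$.*

*(b) If $S$ contains the grid $h\{0,\dots,q_0-1\}^k$, then it contains a cube of side $h$.*

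*Proof.* (a) Add the segments $[-r,r]e_i$ to $S$ one at a time. Each intermediate set meets every line in a bounded number of intervals. So each addition increases the volume by $O(rR^{k-1})$.

(b) We use induction, the case $k=0$ being trivial. Let $q'$ work for the sets $\{z:[a,a+h]\times\{z\}\subset S\}$. Consider the $(q')^{k-1}$ lines parallel to $e_1$ through the corresponding smaller grid. On each line, only a bounded number of gaps between consecutive grid points fail to lie in $S$. If $q_0$ is large, one gap $[a,a+h]$ works for all these lines. Now apply the induction hypothesis. $\square$

For a finite set $E\subset[0,1]$ containing $0$ and $1$, we write $d(t)=\operatorname{dist}(t,E)$.

**Lemma 2.2.** *Let $\varphi$ range over a definable family of bounded functions on $[0,1]$, and let $p\ge1$. There are $A\ge1$ and sets $E$ of bounded cardinality, depending definably on $\varphi$, such that $\varphi$ is $C^p$ outside $E$ and*
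$$|\varphi^{(p)}(t)|\le p!\,(A/d(t))^p\sup|\varphi|.\tag{3}$$
*For a subanalytic family, $A$ and subanalytic sets $E$ can be chosen independently of $p$.*

*Proof.* Choose $E$ so that $\varphi,\dots,\varphi^{(p)}$ are continuous, monotone and of constant sign between its points. On one side of $t$ we have $|\varphi^{(j)}|\ge|\varphi^{(j)}(t)|$. Integrating on that side gives
$$|\varphi^{(j)}(t)|\,d(t)/2\le2\sup_{|s-t|\le d(t)/2}|\varphi^{(j-1)}(s)|.$$
Then (3) follows by induction on $j$.

For a subanalytic family we use the preparation theorem [18, 20]. It partitions the $(\lambda,t)$-domain into finitely many subanalytic cells, whose fibers are points or open intervals. On a cell of the second kind,
$$\varphi_\lambda(t)=a(\lambda)|t-\theta(\lambda)|^{r}\,U\big(b_1(\lambda)|t-\theta(\lambda)|^{r_1},\dots,b_l(\lambda)|t-\theta(\lambda)|^{r_l}\big).$$
Here the exponents are rational, $t\ne\theta(\lambda)$, and the argument of $U$ is bounded. The function $U$ is analytic and nonzero near the closure of the range of that argument.

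Let $E$ consist of the endpoints of the fibers, so that $|t-\theta|\ge d(t)$. For a small constant $\gamma>0$ and complex $s$ with $|s-t|\le\gamma d(t)$, all the ratios $((s-\theta)/(t-\theta))^{r_i}$ are close to $1$. So $\varphi_\lambda$ extends holomorphically to this disc, with modulus $O(|\varphi_\lambda(t)|)$. Cauchy's estimates give (3) for all $p$. $\square$

A polynomial $Q(t,s)$ is *$D$-normalized* if it has degree at most $D$ in each variable and the largest absolute value of its coefficients is $1$. For an interval $I$, let $I_\xi$ be the set of its points at distance at least $\xi$ from both ends.

**Lemma 2.3.** *Suppose that the family in Lemma 2.2 is semialgebraic, and take $E$ independent of $p$. For every sufficiently large $D$, each $\varphi$ satisfies $Q(t,\varphi(t))\equiv0$ for some $D$-normalized $Q$. Moreover, there are $N_0$ and $b_0$, depending on $D$, such that the following holds for small $\xi>0$.*

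*Let $|\varphi|\le1/\xi$, let $I$ be a component of $[0,1]\setminus E$, and let $Q$ be any $D$-normalized polynomial. If $|Q(t,\varphi(t))|\le\xi^{b_0}$ at $N_0$ points of $I_\xi$ with spacing $\xi$, then $|Q(t,\varphi(t))|\le\xi^{4D}$ on all of $I_\xi$.*

*Proof.* The graph of $\varphi$ has empty interior. So it lies in the zero set of the product of its nonzero defining polynomials, and this product has bounded degree. This proves the first claim.

The set $\{t:|Q(t,\varphi(t))|\le\rho\}$ has a bounded number of components. If it contains $N_0$ points as in the statement and $N_0$ is large, it contains a subinterval of $I_\xi$ of length $\xi$. Let $\rho(\xi)$ be the supremum of the $\rho\in[0,1]$ for which a bound $\rho$ on such a subinterval always implies the bound $\xi^{4D}$ on $I_\xi$. This function is subanalytic, so it suffices to show that it is positive.

Fix $\xi$. By (3), the functions $Q(t,\varphi(t))$ extend holomorphically, with a common bound, to the complex $\xi/(2A)$-neighborhood of $I_\xi$. Suppose there were counterexamples with $\rho\to0$. Along a subsequence the intervals would converge, and so would the functions, by Montel's theorem. The limit would vanish on an interval without vanishing identically, which is impossible. $\square$

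## 3 A recursive algorithm with extrapolation

An *evaluation* returns $f$ and $g$ at a point of $\Omega$. An *operation* is an exact arithmetic operation or comparison. The *cost* of a computation is its number of evaluations plus $1/L$ times its number of operations. Giving it a *turn* means running it until it has made one evaluation or $\lceil L\rceil$ operations.

The algorithm receives $k\in\{0,\dots,n\}$, a function $\psi$ equal to $f$ plus a linear term, a point $x\in\Omega$ and a tolerance $\eta$. Let $g_P^\psi$ be the projected gradient of $\psi$. The goal is a point $z\in\Omega$ such that
$$z_i=x_i\ \ (i>k),\qquad |[g_P^\psi(z)]_i|\le\eta\ \ (i\le k),\qquad \psi(z)\le\psi(x)+\eta.\tag{4}$$

Given an integer $q\ge2$, put $m=k-1$ and
$$\eta_j=\eta^{q^j}\quad(0\le j\le5),\qquad J=\lceil\log_2(1/\eta_4)\rceil.$$
For $c\in\mathbb R^m$, let $\psi_c(x)=\psi(x)+\sum_{i\le m}c_ix_i$. For a *pair* $(y,t)\in\mathbb R^m\times[0,1]$, define
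$$X(y,t)=(P(y),t,x_{k+1},\dots,x_n),\qquad V(y,t)=\psi_c(X(y,t)),$$
$$F(y,t)=\big(\partial_i\psi_c(X(y,t))\big)_{i\le m}+y-P(y).$$
Here $P$ projects onto $[0,1]^m$. The zeros of $F$ give the points that are stationary for $\psi_c$ in the first $m$ variables.

A pair is *admissible* if $\|F(y,t)\|\le\eta_4$. It is *final* if $|[g_P^\psi(X(y,t))]_k|\le\eta$. When $m=0$, the vectors $y$ and $c$ are absent and every pair is admissible.

**Algorithm 3.1: Releasing the $k$-th variable**

If $k=0$, return $x$. Otherwise, run one copy of Steps 1–3 for each
$$c\in\frac{\eta}{4nq}\{0,\dots,q-1\}^m.\tag{5}$$
Give turns to the copies in rotation and return the first answer.

**Step 1.** *Recursive call.* Replace $x$ by the output of Algorithm 3.1 on $(m,\psi_c,x,\eta_5)$. Set $t=x_k$ and $y_i=x_i-\partial_i\psi_c(x)$ for $i\le m$.

**Step 2.** *Extrapolation.* Starting from $(y,t)$, generate a sequence of pairs by Algorithm 3.2 or Algorithm 3.3. If one of them is final, the starting pair included, return the corresponding point $X$.

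**Step 3.** *Descent.* Set $x=X(y,t)$ for the last pair. Subtract $\eta_1\operatorname{sign}\partial_k\psi(x)$ from $x_k$ and go to Step 1.

The same extrapolation rule and parameters are used at all levels. Both rules use the corrector $\mathcal N_b(y,t)$. This is the result of $\lceil\log_{3/2}(2b)\rceil$ Newton steps for $F(\cdot,t)=0$ from $y$, with forward-difference Jacobians of increment $\eta_4^b$. It stops early if a matrix is singular. In both rules, a repetition whose nodes do not lie in $[0,1]$ is skipped.

**Algorithm 3.2: Polynomial extrapolation**

The parameters are $N$ and $p$, where $p$ is a fixed positive integer or $p=J$. Repeat $NJ2^{\lceil J/p\rceil}$ times:

**Step 1.** Compute $\mathcal N_{p+1}(y,t_j)$ at the nodes $t_j=t+j\eta_4$, $0\le j<p$. Let $\Pi$ be the interpolating polynomial of degree less than $p$.

**Step 2.** For each $t'=t\pm2^{-i}\in[0,1]$, $1\le i\le J$, form the pair $(\mathcal N_2(\Pi(t'),t'),t')$. Replace $(y,t)$ by a pair of least $V$ among the admissible ones and $(y,t)$ itself.

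**Algorithm 3.3: Algebraic extrapolation**

The parameters are $D$, $N$ and $b$. Start with an empty list and repeat $N$ times:

**Step 1.** *Fit.* Compute $y^j=\mathcal N_b(y,t_j)$ at the nodes $t_j=t+j\eta_4$, $0\le j<N$. For each $i\le m$, find a $D$-normalized $Q_i$ that minimizes $\max_j|Q_i(t_j,y^j_i)|$. Append $(Q_1,\dots,Q_m)$ to the list.

**Step 2.** *Search function.* For $t'\in(t+\eta_2\mathbb Z)\cap[0,1]$, the value $\Psi(t')$ is computed on demand, as follows.

- Take each listed tuple and each $t''=t'+j\eta_4\in[0,1]$, $0\le j\le mD$.
- For each $i$, choose one number within $\eta_4$ of each component of
$$\{s:\ |s|\le1/\eta,\ |Q_i(t'',s)|\le\eta_4^{4D}\}.\tag{6}$$
- For every vector $\bar y$ formed from these numbers, compute the pair $(\mathcal N_2(\bar y,t''),t'')$.

Then $\Psi(t')$ is the least $V$ among the admissible pairs obtained, the current pair being included if $t'=t$. It is $+\infty$ if there are none, and also outside $[0,1]$.

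**Step 3.** *Bracketing.* Find a grid point $t^*$ with $\Psi(t^*)\le\Psi(t)$ and $\Psi(t^*)\le\Psi(t^*\pm\eta_2)$. Replace $(y,t)$ by a pair that attains $\Psi(t^*)$.

**Remarks.** Both rules preserve admissibility and never increase $V$. A repetition of Algorithm 3.2 takes $O(p\log(2p)+J)$ evaluations and $O(p^2+pJ)$ operations.

In Algorithm 3.3, the fit consists of linear programs of fixed size. The components of (6) are located in $O(J)$ operations by Sturm sequences and bisection. For Step 3, keep three grid points with the middle one best, and test the midpoint of the longer side. Every two tests shrink the bracket by a constant factor, so $O(J)$ values of $\Psi$ suffice. Thus Algorithm 3.3 takes $O(J)$ evaluations and $O(J^2)$ operations.

For the analysis, let $f$ belong to a definable family and satisfy (1). The outermost call has $\psi=f$ and $\eta=\delta^q$. We first choose $q$ large, then the other parameters, and finally $\delta$ small. The letter $C$ denotes constants independent of $f$, $x$, $\varepsilon$ and $\Lambda$.

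With this order of choices, any finite list of inequalities $C\eta_{j+1}^{a}\le\eta_j^{a'}$ holds, provided $a,a'>0$ depend only on $n$ and $\alpha$. We use such inequalities without comment.

The accumulated linear terms have norm at most $1$. So, at every level, $\|\nabla\psi\|+3\le1/\eta$ and the Hölder constant of $\nabla\psi$ is at most $1/\eta$. Consequently, for $\|c\|\le1$, all admissible pairs lie in
$$B=[-1/\eta,1/\eta]^m\times[0,1].$$
When applying Section 2, we treat the linear terms, the fixed coordinates and the tolerances as additional real parameters. The resulting families do not depend on $q$.

A pair is *regular* if three conditions hold:

- the open ball of radius $\eta_3$ around it lies in $\mathbb R^m\times(0,1)$;
- on this ball $F$ is $C^2$, with first and second derivatives of norm at most $1/\eta_3$;
- at the pair itself, $\|F_y^{-1}\|\le1/\eta_3$.

Regularity does not depend on $c$. Let $T_c$ be the set of $t$ for which some admissible pair $(y,t)$ is not regular. We call $c$ *good* if $T_c$ contains no interval of length $\eta_2$.

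**Lemma 3.1.** *The grid (5) contains a good vector.*

*Proof.* Let $G$ be the map $F$ for $c=0$, and let $\Phi(y,t)=(G(y,t),t)$. On $B$ we have $\|\Phi\|\le C/\eta$. Also $\|\Phi(w)-\Phi(w')\|\le(3/\eta)\|w-w'\|^\alpha$ whenever $\|w-w'\|\le1$.

Put $s=\eta_3^{1/(2n)}$. Let $S\subset B$ consist of $\partial B$, the points near which $G$ is not $C^2$, and the points where a first or second partial derivative of $G$ exceeds $1/s$ in absolute value.

In a definable family of functions of one variable, the set $\{|\varphi|\le a,\ |\varphi'|\ge a'\}$ has measure at most $Ca/a'$, by piecewise monotonicity. We apply this along coordinate lines twice: to $G_i$ with $(a,a')=(C/\eta,s^{-1/2})$, and to $\partial_jG_i$ with $(a,a')=(s^{-1/2},s^{-1})$. This gives $\operatorname{vol}S\le Cs^{1/2}\eta^{-k}$. Hence every point of $S$ is within $Cs^{1/(2k)}/\eta$ of $\partial S$.

If $w\in B$ is within $\eta_3$ of $S$, it follows that $\Phi(w)$ is within $Cs^{\alpha/(2k)}/\eta^2$ of the null set $\Phi(\partial S)$.

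At any other $w\in B$, the first two conditions of regularity hold. If such a point is not regular, then $G_y(w)$ has a singular value below $\eta_3$. Therefore
$$|\det\Phi'(w)|\le\eta_3(C/s)^{m-1}\le C\eta_3^{1/2}.$$
By the area formula, the image of these points has volume at most $C\eta_3^{1/2}\eta^{-m}$.

By Lemma 2.1(a), the $\eta_4$-neighborhood of the image of all nonregular points of $B$ has volume at most $C\eta_3^a\eta^{-a'}\le\eta_2^2$. Here $a,a'>0$ depend only on $n$ and $\alpha$. This neighborhood contains $\{-c\}\times T_c$ whenever $\|c\|\le1$. By Fubini's theorem, the vectors in the unit ball that are not good form a set of volume at most $\eta_2<(\eta/4nq)^m$. This set belongs to a definable family. By Lemma 2.1(b), it cannot contain (5) once $q\ge q_0$. $\square$

From now on $c$ is good.

**Lemma 3.2.** *Fix $p$. There are a set $E$ of at most $C$ points and at most $C$ functions $y(\cdot)$, called branches, each defined on a component of $[0,1]\setminus E$. Writing $v(t)=V(y(t),t)$, they have the following properties.*

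*(i) Along each branch,*
$$F(y(t),t)=0,\quad \|y'\|\le\eta_3^{-2},\quad |y_i^{(p)}|\le\frac{p!}{\eta}\Big(\frac{A}{d(t)}\Big)^p,\quad \frac\eta2<|v'|\le\frac1\eta.$$

*(ii) Suppose that $(y,t)$ is admissible and not final, and that $d(t)\ge\eta_2$. Then some branch satisfies $\|y-y(t)\|\le2\eta_4/\eta_3$ and $|V(y,t)-v(t)|\le\eta_3$. We say that the pair lies on that branch.*

*(iii) If $\|\bar y-y(t)\|\le\eta_4^{1/2}$ and $b\ge2$, then $\|\mathcal N_b(\bar y,t)-y(t)\|\le\eta_4^b$. The resulting pair is admissible, and its value is within $\eta_4$ of $v(t)$.*

*For a subanalytic family, $E$, $A$ and the branches do not depend on $p$.*

*Proof.* For $t\notin T_c$, the zeros of $F(\cdot,t)$ are regular and hence isolated. So there are at most $C$ of them. Order them lexicographically, and extend the resulting functions of $t$ by zero where they are undefined.

Let $E$ contain the boundary of $T_c$, the boundaries of the original domains, and the sets given by Lemma 2.2 for all coordinates. Enlarge $E$ so that two further properties hold between its points. First, each coordinate of $P(y(t))$ is $C^1$ and is constant or strictly monotone. Second, the inequality $|\partial_k\psi(X(y(t),t))|>\eta/2$ holds everywhere or nowhere. The branches are the pieces of zeros on which it holds.

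A strictly monotone coordinate lies in $(0,1)$, and for it $\partial_i\psi_c=F_i=0$. Hence $v'=\partial_k\psi$. Implicit differentiation and (3) give the rest of (i).

In (ii) we have $t\notin T_c$, because $c$ is good. So the pair is regular. The map $w\mapsto w-F_y(y,t)^{-1}F(w,t)$ is then a $1/2$-contraction of the ball of radius $2\eta_4/\eta_3$ around $y$ into itself. Its fixed point is a zero. Since the pair is not final, $|\partial_k\psi(X(y,t))|>\eta$. By Hölder continuity, the zero belongs to a branch. The estimate for $V$ follows from $\|\nabla\psi_c\|\le1/\eta$.

For (iii), let $e\le\eta_4^{1/2}$ be the larger of $\eta_4^b$ and the current error. The difference Jacobian is within $Ce/\eta_3$ of $F_y(y(t),t)$, so its inverse has norm at most $2/\eta_3$. The next error is therefore at most $Ce^2/\eta_3^2\le e^{3/2}$. The prescribed number of steps gives an error of at most $\eta_4^b$. The residual is then at most $\eta_4^2/\eta_3\le\eta_4$, and the error in $V$ is at most $\eta_4^2/\eta\le\eta_4$. $\square$

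We call an admissible pair *exceptional* if $d(t)<3\eta_2$. The next two lemmas show that extrapolation always reaches a final or exceptional pair.

**Lemma 3.3.** *Let $p\ge2q^4$ be fixed or, for a subanalytic family, let $p=J$. If $N$ is large, Algorithm 3.2 started at an admissible pair visits a final or exceptional pair.*

*Proof.* Suppose not. Then every pair visited lies on a branch. Put $\kappa=\eta_4^{1/p}/(4A)$, so that $\eta\le\kappa\le1/4$ and $1/\kappa\le4A\,2^{J/p}$.

Consider a repetition that starts at $(y,t)$, and write $d=d(t)$. By Lemma 3.2(i) and (ii),
$$\|y-y(t_j)\|\le2\eta_4/\eta_3+p\eta_4/\eta_3^2\le\eta_4^{1/2}.$$
So the values at the nodes have error at most $\eta_4^{p+1}$.

One of the steps $h=2^{-i}$ lies in $(\kappa d/2,\kappa d]$. Take $t'=t\pm h$ in the direction in which $v$ decreases. Since $p\eta_4\le h\le d/4$, the interpolation error formula and Lagrange's formula give
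$$\|\Pi(t')-y(t')\|\le\frac{\sqrt m}{\eta}\Big(\frac{2A}{d}\Big)^p(2h)^p+p\,\eta_4^{1-p}\eta_4^{p+1}\le\frac{\sqrt m\,\eta_4}{\eta}+p\eta_4^2\le\eta_4^{1/2}.$$
By Lemma 3.2(iii), all later pairs have value at most $v(t')+\eta_4$.

If a later pair $(\tilde y,\tilde t)$ lies on the same branch, then $v(\tilde t)\le v(t')+2\eta_3$. Since $|v'|>\eta/2$, the point $\tilde t$ is beyond $t$ in the descent direction by at least
$$h-4\eta_3/\eta\ge\kappa d/4.$$
Let $(a,a')$ be the domain of the branch. The quantity $\log\frac{t-a}{a'-t}$ therefore changes by at least $\log(1+\kappa/4)$ between visits, always in the same direction. Its absolute value is at most $\log(1/\eta_2)$.

Summing over the branches, at most $CJ2^{J/p}$ pairs are visited, with $C$ independent of $N$. This is a contradiction for $N>C$. $\square$

**Lemma 3.4.** *For a semialgebraic family there are $D$, $N$ and $b$ such that Algorithm 3.3, started at an admissible pair, visits a final or exceptional pair.*

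*Proof.* Take $D$, $N_0$ and $b_0$ from Lemma 2.3 for the coordinates of the zeros. Choose an integer $b\ge b_0+D+2$. Take $N\ge N_0$ at least as large as the number of branches. Suppose that no pair visited is final or exceptional.

Consider a fit made at a pair on the branch $y(\cdot)$, with domain $I$. As in Lemma 3.3, the node values have error at most $\eta_4^b$. Comparing $Q_i$ with a normalized polynomial that vanishes on the graph of $y_i$, we get
$$|Q_i(t_j,y_i(t_j))|\le C\eta^{-D}\eta_4^b\le\eta_4^{b_0}.$$
By Lemma 2.3 with $\xi=\eta_4$, the number $y_i(t'')$ belongs to (6) whenever $t''\in I$ and $d(t'')\ge\eta_2$.

Let $t'\in I$ be a grid point of the current or a later repetition, with $d(t')\ge3\eta_2/2$. Since $Q_i$ is normalized, Lagrange's formula shows that $Q_i(t'',\cdot)$ has a coefficient of size at least $\eta_4^D/C$, except at $D$ or fewer of the points $t''=t'+j\eta_4$. So one of these $mD+1$ points works for all $i$.

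At that point, suppose that a component of (6) has length $\ell>0$. Lagrange's formula in the variable $s$ gives $\eta_4^D\le C\eta_4^{4D}(\eta\ell)^{-D}$, so $\ell\le\eta_4$. Hence one of the vectors $\bar y$ is within $2\sqrt m\,\eta_4$ of $y(t'')$. Lemma 3.2(i) and (iii) yield
$$\Psi(t')\le v(t')+\eta_3.\tag{7}$$

Now suppose that the pair chosen at Step 3 lies on a branch that has already been fitted. Its abscissa is within $mD\eta_4$ of $t^*$, and it is not exceptional. So (7) applies to the neighbor $t'=t^*\pm\eta_2$ in the descent direction, and
$$\Psi(t')\le\Psi(t^*)+2\eta_3-\eta\eta_2/4<\Psi(t^*).$$
This contradicts Step 3. Thus the $N+1$ pairs visited lie on distinct branches, which contradicts the choice of $N$. $\square$

**Theorem 3.1.** *Fix a definable family, $K$ and $\alpha$. For each applicable line of (2) and every sufficiently large $q$, the rule and its parameters can be chosen so that the following holds for small $\delta$. For every $C^1$ member satisfying (1) and every $x\in\Omega$, Algorithm 3.1 on $(n,f,x,\delta^q)$ returns a point satisfying (4), at a cost bounded by that line.*

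*Proof.* We use induction on $k$, the case $k=0$ being trivial.

*Every copy that answers is correct.* After Step 1, the induction hypothesis gives $\|X(y,t)-x\|\le\sqrt m\,\eta_5$. Hence
$$\|F(y,t)\|\le(\sqrt m\,\eta_5)^\alpha/\eta+\sqrt m\,\eta_5\le\eta_4.$$
Step 1, including the passage to $X(y,t)$, increases $\psi_c$ by at most $\eta_5+\sqrt m\,\eta_5/\eta\le\eta_1^2$.

At Step 3 the pair is not final. So $|\partial_k\psi|$ and the distance to the bound in the descent direction both exceed $\eta$. The step is feasible, and by Hölder continuity it decreases $\psi_c$ by at least $\eta\eta_1/2\ge2\eta_1^2$. Therefore
$$\text{pairs from different executions of Step 2 differ in }V\text{ by at least }\eta_1^2.\tag{8}$$

Let $z=X(y,t)$ be the answer. For $i\le m$ we have $z_i=P(y_i)$ and $z_i-\partial_i\psi(z)=y_i-F_i+c_i$. So $|[g_P^\psi(z)]_i|\le\eta_4+|c_i|\le\eta$. The condition for $i=k$ is the stopping test. Also $\psi$ has increased by at most $\eta_1^2+\|c\|_1\le\eta$. This proves (4).

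*A good copy makes at most $C$ recursive calls.* Let $W$ be the set of values of $V$ at exceptional pairs. Choose definably an exceptional pair for each $w\in W$, and let $x(w)$ be its image under $X$. Split $W$ into at most $C$ points and open intervals. We may arrange that, on each interval, every coordinate of $x(w)$ is $C^1$ and is constant or strictly monotone, and that $x_k(w)$ stays within $3\eta_2$ of one point of $E$.

If $i\le m$ and $x_i(w)$ is strictly monotone, then it lies in $(0,1)$, so $|\partial_i\psi_c|=|F_i|\le\eta_4$. Integrating $1=\langle\nabla\psi_c(x(w)),x'(w)\rangle$ shows that each interval has length at most
$$m\eta_4+6\eta_2/\eta<\eta_1^2.$$
By Lemma 3.3 or 3.4, every execution of Step 2 that does not answer visits a value in $W$. By (8), different executions visit different pieces of $W$. So there are at most $C$ of them.

*Cost.* By Lemma 3.1, one of the $q^m$ copies is good. So the cost at level $k$ is at most a constant times the sum of the cost at level $k-1$ and the cost of one execution of Step 2. At all levels $\eta_4\ge\delta^{q^{5n}}$, and so $J\le CL$. It remains to bound the cost of Step 2.

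- For a semialgebraic family, Algorithm 3.3 costs $O(L)$.
- For a subanalytic family, Algorithm 3.2 with $p=J$ costs $O(L^2\log L)$.
- In general, fix $p\ge\max\{2q^4,2q^{5n}/\beta\}$. Then Algorithm 3.2 costs $O(L^2\delta^{-\beta/2})=O(\delta^{-\beta})$. $\square$

## 4 The box-constrained algorithm

The parameters in Theorem 3.1 depend on the family, but there are only countably many choices. An *attempt* is a run of Algorithm 3.1 with one choice of $q$, rule and parameters. The option $p=J$ counts as a single choice. We number the attempts once and for all, and advance them alongside the monotone spectral projected gradient iteration of [7].

**Algorithm 4.1**

The data are $x^0\in\Omega$, $\varepsilon\in(0,1]$, $\Lambda\ge1$ and $0<\sigma_{\min}\le1\le\sigma_{\max}$. Set $j=0$.

**Step 1.** If $\|g_P(x^j)\|\le\varepsilon$, return $x^j$.

**Step 2.** Choose a spectral coefficient $\sigma\in[\sigma_{\min},\sigma_{\max}]$ and put $s=P(x^j-\sigma g(x^j))-x^j$. Find the first $\tau\in\{1,1/2,1/4,\dots\}$ such that
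$$f(x^j+\tau s)\le f(x^j)+\tfrac\tau2\langle g(x^j),s\rangle.\tag{9}$$

**Step 3.** Choose $x^{j+1}\in\Omega$ with $f(x^{j+1})\le f(x^j+\tau s)$, using a number of evaluations and operations bounded in terms of $n$. A truncated-Newton iteration within the current face, as in [5], may be used with such a cap. Increase $j$ and go to Step 1.

**Attempts.** Once $x^1$ is available, number the evaluations made by Steps 1–3 as $\nu=1,2,\dots$. After the $\nu$-th one, give a turn to attempt $a$, where $2^{a-1}$ is the largest power of two dividing $\nu$. Each attempt has input $(n,f,x^1,\delta^q)$. If one returns $z$ with $\|g_P(z)\|\le\varepsilon$ and $f(z)\le f(x^0)$, return $z$.

The first theorem retains the guarantee of [5, Theorem 3.5]. Its proof is the usual one for projected gradients.

**Theorem 4.1.** *For every $f\in C^1(\Omega)$, Algorithm 4.1 terminates at an $\varepsilon$-stationary point $z$ with $f(z)\le f(x^0)$. If $g$ is $L_g$-Lipschitz, the number of iterations is $O((1+L_g)(f(x^0)-\min_\Omega f)\varepsilon^{-2})$, with a constant depending only on $\sigma_{\min}$ and $\sigma_{\max}$.*

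*Proof.* At Step 2 we have $\|s\|>\sigma_{\min}\varepsilon$ and $\langle g(x^j),s\rangle\le-\|s\|^2/\sigma_{\max}$. Put $\varepsilon'=\sigma_{\min}\varepsilon/(2\sigma_{\max})$. By uniform continuity, there is $\rho>0$ such that $g$ varies by at most $\varepsilon'$ over distances up to $\rho$. Then (9) holds whenever $\tau\|s\|\le\rho$. So
$$f(x^j)-f(x^{j+1})\ge\varepsilon'\min\{\sigma_{\min}\varepsilon,\rho/2\}.\tag{10}$$
Both claims follow, with $\rho=\varepsilon'/(1+L_g)$ in the Lipschitz case. $\square$

**Theorem 4.2.** *Fix a definable family of functions on $\Omega$, $K\ge1$, $\alpha\in(0,1]$ and the settings of Algorithm 4.1. For every $C^1$ member satisfying (1) and every $x^0$, the algorithm returns an $\varepsilon$-stationary point $z$ with $f(z)\le f(x^0)$ after at most*

*(a) $CL$ evaluations, if the family is semialgebraic;*

*(b) $CL^2\log L$ evaluations, if it is globally subanalytic;*

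*(c) $C_\beta(\Lambda/\varepsilon)^\beta$ evaluations, for each $\beta>0$, in every case.*

*Here $L=\log_2(4\Lambda/\varepsilon)$, and the constants are independent of the member, $x^0$, $\varepsilon$ and $\Lambda$. The number of operations is at most $O(L)$ times these bounds.*

*Proof.* By (1), we may take $\rho\ge\delta^{1/\alpha}/C$ in (10). So each iteration decreases $f$ by at least $\delta^{1+1/\alpha}/C$ and uses $O(L)$ evaluations. The oscillation of $f$ on $\Omega$ is at most $C/\delta$. Therefore the number of evaluations is bounded when $\delta$ is bounded away from zero, and we may assume that $\delta$ is small.

Take the attempt given by Theorem 3.1, with $q>1+1/\alpha$. Its output satisfies $\|g_P(z)\|\le\sqrt n\,\delta^q\le\varepsilon$ and
$$f(z)\le f(x^1)+\delta^q\le f(x^0)-\delta^{1+1/\alpha}/C+\delta^q\le f(x^0).$$
So the output is accepted. The index $a$ of this attempt is fixed, and it receives one turn in every $2^a$. Each turn of any attempt corresponds to $O(1)$ evaluations and $O(L)$ operations of the whole algorithm. The bounds follow from Theorem 3.1. $\square$

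## 5 Applications and a lower bound

**Corollary 5.1.** *Let $f\in C^1(\Omega)$ and run Algorithm 4.1 with $\Lambda=1$. As $\varepsilon\to0$, it uses $O(\log(1/\varepsilon))$ evaluations if $f$ is semialgebraic, and $O(\log^2(1/\varepsilon)\log\log(1/\varepsilon))$ if $f$ is subanalytic. The constants depend on $f$.*

*Proof.* The gradient is continuous and subanalytic on a compact set. By the Łojasiewicz inequality it is Hölder continuous [12]. So (1) holds for some $K$ and $\alpha$. $\square$

Uniformity over a family matters for augmented Lagrangian subproblems. Their objective is
$$f_0(x)+\frac\rho2\sum_i\Big(h_i(x)+\frac{\lambda_i}\rho\Big)^2+\frac\rho2\sum_j\max\Big\{0,\,r_j(x)+\frac{\mu_j}\rho\Big\}^2.\tag{11}$$
The usual bounds for these subproblems are polynomial in $\rho$ and $1/\varepsilon$ [6].

**Corollary 5.2.** *Let $f_0$, $h_i$ and $r_j$ be fixed semialgebraic $C^1$ functions on $\Omega$. For $\rho\ge1$, put $\Lambda=\rho+\|\lambda\|+\|\mu\|$. Then Algorithm 4.1 finds an $\varepsilon$-stationary point of (11) with at most $C\log_2(4\Lambda/\varepsilon)$ evaluations, where $C$ is independent of $\rho$, $\lambda$, $\mu$, $x^0$ and $\varepsilon$. For subanalytic $C^1$ data, the bound is $CL^2\log L$.*

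*Proof.* Formula (11) defines a semialgebraic, respectively subanalytic, family. The gradients of the data are bounded and Hölder continuous. So (1) holds with fixed $K$ and $\alpha$. $\square$

The logarithm in Theorem 4.2(a) cannot be replaced by a smaller order.

**Theorem 5.1.** *There is a semialgebraic family on $[0,1]$, satisfying (1) with $K=\Lambda=\alpha=1$, on which every deterministic method needs at least $\frac12\log_2(1/\varepsilon)-O(1)$ evaluations in the worst case.*

*Proof.* Let $S(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. For small $\varepsilon$, put $w=6\sqrt\varepsilon$. For each window $(a,a+w)\subset[1/4,3/4]$, define
$$f_{a,w}(x)=2\varepsilon x\,\big(2S((x-a)/w)-1\big).$$
These functions are $C^1$ and form a semialgebraic family. They satisfy $|f'|\le2\varepsilon+\sqrt\varepsilon\le1$ and, almost everywhere, $|f''|\le36\varepsilon/w^2=1$.

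To the left of its window the function equals $-2\varepsilon x$, and to the right it equals $2\varepsilon x$. In both regions $|g_P|=2\varepsilon$. So a method must return a point of the window, and an evaluation outside the window reveals only on which side it lies.

Start with $\lfloor1/(2w)\rfloor$ disjoint windows. If $M$ of them are consistent with the previous answers, the next evaluation can be answered so that at least $(M-1)/2$ remain. No output is correct for two different windows. The bound follows. $\square$

## 6 Final remarks

On tame families that satisfy (1), the finite termination theorem of [5] can be strengthened to a subpolynomial bound. For semialgebraic families the bound is logarithmic and its order is optimal. By [21], regularity of the gradient alone does not allow this.

These results concern Algorithm 4.1, not the original GENCAN. The recursion makes the constants grow at least exponentially with $n$. A running time polynomial in both $n$ and $\log(1/\varepsilon)$ is not expected even for quadratics, since computing their KKT points on a box is CLS-complete [13]. The method also relies on very small finite differences, and it has not been tested numerically. Two natural questions remain: whether $O(L)$ evaluations suffice for subanalytic families, and whether the recursion can be confined to the few variables that cause degeneracy.

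## References

[1] E. L. Allgower and K. Georg. *Numerical Continuation Methods*. Springer, 1990.

[2] H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming* 137, pp. 91–129 (2013).

[3] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Second edition, Springer, 2006.

[4] E. G. Birgin, G. N. Grapiglia and D. S. Marcondes. Active-set Newton-MR methods for nonconvex optimization problems with bound constraints. arXiv:2508.20967 (2025).

[5] E. G. Birgin and J. M. Martínez. Large-scale active-set box-constrained optimization method with spectral projected gradients. *Computational Optimization and Applications* 23, pp. 101–125 (2002).

[6] E. G. Birgin and J. M. Martínez. Complexity and performance of an augmented Lagrangian algorithm. *Optimization Methods and Software* 35, pp. 885–920 (2020).

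[7] E. G. Birgin, J. M. Martínez and M. Raydan. Nonmonotone spectral projected gradient methods on convex sets. *SIAM Journal on Optimization* 10, pp. 1196–1211 (2000).

[8] C. Cartis, N. I. M. Gould and Ph. L. Toint. *Evaluation Complexity of Algorithms for Nonconvex Optimization*. SIAM, 2022.

[9] D. Cortild and C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282 (2026).

[10] D. D'Acunto and K. Kurdyka. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. *Bulletin of the London Mathematical Society* 38, pp. 951–965 (2006).

[11] D. Davis, D. Drusvyatskiy and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791 (2024).

[12] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal* 84, pp. 497–540 (1996).

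[13] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani. The complexity of computing KKT solutions of quadratic programs. *Proceedings of STOC* (2024); arXiv:2311.13738.

[14] P. Frankel, G. Garrigos and J. Peypouquet. Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates. *Journal of Optimization Theory and Applications* 165, pp. 874–900 (2015).

[15] A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *Proceedings of COLT* (2023).

[16] C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. *Mathematical Programming* 202, pp. 355–383 (2023).

[17] G. van der Laan and A. J. J. Talman. A restart algorithm for computing fixed points without an extra dimension. *Mathematical Programming* 17, pp. 74–84 (1979).

[18] J.-M. Lion and J.-P. Rolin. Théorème de préparation pour les fonctions logarithmico-exponentielles. *Annales de l'Institut Fourier* 47, pp. 859–884 (1997).

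[19] A. P. Morgan, A. J. Sommese and C. W. Wampler. A power series method for computing singular solutions to nonlinear analytic systems. *Numerische Mathematik* 63, pp. 391–409 (1992).

[20] A. Parusiński. Lipschitz stratification of subanalytic sets. *Annales Scientifiques de l'École Normale Supérieure* 27, pp. 661–696 (1994).

[21] S. A. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization* 3, pp. 60–80 (1993).

[22] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, Springer, 2004.
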